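# Nested Sign Series: Minimax Rates for Nonparametric Trace Regression on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of a $d_1\times d_2$ matrix is sign representable if each of its superlevel sets is cut out by a trace function of rank at most $r$. Existing theory charges $p=r\max(d_1,d_2)$ parameters for every level, which leads to an $L_1$ error of order $(p/n)^{1/3}$. The level sets of one function are nested, however, and we ask how much this saves. We show that, under every log-concave design, an additional level has an entropy cost of about $\sqrt p$ rather than $p$. For independent uniform entries, the minimax rates are, up to logarithms,
$$\sqrt{p/n}+p^{1/6}n^{-1/3}\ \text{ in }L_1,\qquad \sqrt{p/n}+p^{1/4}n^{-1/3}\ \text{ in }L_2 .$$
Without a rank constraint, the same rates hold for the uniform design on every convex body, and they are exact up to universal constants once $n\ge p^2\log^9n$. We determine the $L_q$ rates for all $1\le q<3$ and find a transition at $q=3/2$. Gaussian, uniform and binary entries turn out to have three different minimax rates. One estimator attains all of them, without knowledge of the design and without smoothness assumptions.

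## 1 Introduction

Trace regression links a scalar response to a matrix predictor through a low-rank linear form. Lee, Li, Zhang and Wang (2021) introduced a nonparametric version in which the linear form may change with the level of the response. Let
$$\Phi(r)=\{X\mapsto\langle X,B\rangle+b:\ \operatorname{rank}(B)\le r,\ b\in\mathbb R\}.$$
A function $f:\mathcal X\to[-1,1]$ belongs to the sign representable family $\mathcal F_{\rm sgn}(r)$ if, for every level $\pi$, some $\phi_\pi\in\Phi(r)$ satisfies
$$\{X\in\mathcal X: f(X)>\pi\}=\{X\in\mathcal X:\phi_\pi(X)>0\}.\tag{1}$$
The data are $n$ independent copies of $(X,Y)$, where $X\sim\mu$, $|Y|\le1$ and $\mathbb E(Y\mid X)=f(X)$.

Lee et al. fit a classifier at each level and average the results. Their Theorem 3.4 bounds the $L_1$ error by $(p\log n/n)^{\min(\alpha/(2+\alpha),1/2)}$, where $\alpha$ is a smoothness index for the distribution of $f(X)$. An index $\alpha>1$ forces $f(X)$ to take finitely many values. For all other functions, the guarantee is at best of order $(p/n)^{1/3}$.

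### 1.1 Inadequacy of level-by-level counting

That analysis treats the functions $\phi_\pi$ as unrelated. But the sets in (1) are nested, so their boundaries cannot cross inside a convex $\mathcal X$.

The effect of this constraint seems to depend heavily on the domain. On the whole space, the boundaries are parallel and $f$ is a single index function. On a high dimensional ball, they can turn in any direction, but only slightly. On a cube, they can turn through a constant angle, as the function $X_{11}/(1+X_{12})\in\mathcal F_{\rm sgn}(1)$ shows, but only in special directions.

We therefore ask: *on a convex domain, how much freedom does a nested sign series have, and what does that freedom cost statistically?* The answer lies strictly between that for parallel levels and that for unrelated levels. At full rank, it does not depend on the shape of the convex body.

### 1.2 Our results and contributions

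First, we determine the metric entropy of the model. On any convex body in $\mathbb R^D$, the bounded functions with halfspace level sets have $L_1$ entropy of order $\sqrt D/\varepsilon$ for small $\varepsilon$, with universal constants. Counting the levels separately gives $D/\varepsilon$. The upper bound extends to every rank and every log-concave design, with no condition on the covariance.

Second, we obtain matching upper and lower bounds on the risk. For predictors with independent entries, the minimax rates are as follows, up to logarithmic factors.

| Entries of $X$ | $L_1$ risk | $L_2$ risk |
|---|---|---|
| Gaussian | $\sqrt{p/n}+n^{-1/3}$ | $\sqrt{p/n}+n^{-1/3}$ |
| Uniform | $\sqrt{p/n}+p^{1/6}n^{-1/3}$ | $\sqrt{p/n}+p^{1/4}n^{-1/3}$ |
| Random signs, $n\le2^p$ | $p^{1/3}n^{-1/3}$ | $p^{1/3}n^{-1/3}$ |

The middle row is the main result, and the other two serve as comparisons. It covers the design simulated in Section 6.1 of Lee et al. There, $L_1$ accuracy $\varepsilon$ takes about $p/\varepsilon^2+\sqrt p/\varepsilon^3$ observations, against the previous guarantee of $p/\varepsilon^3$. In particular, the whole nonparametric family can be learned at nearly the parametric rate as long as $n\le p^2$.

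Third, we construct one estimator that adapts to the design and to the loss. Its analysis bounds the full distribution of $|\hat f-f|$, which explains why $L_1$ and $L_2$ give different powers of $p$.

### 1.3 Related work

Three lines of research are close to ours. The first concerns sign series and index models. Lee and Wang (2021) treat tensor completion by the same level-by-level method as Lee et al. (2021). Balabdaoui, Durot and Jankowski (2019) obtain the rate $n^{-1/3}$ for monotone single index models in fixed dimension. Kereta, Klock and Naumova (2019) and Wu and Maggioni (2024) let the index turn along a smooth curve. We assume no smoothness, and the amount of turning is limited by the domain alone. Our entropy result contrasts with that for convex functions, where even the exponent of $\varepsilon$ depends on the shape of the domain (Gao and Wellner, 2017).

The second line concerns non-crossing quantile planes. Yang and Tokdar (2017) characterize non-crossing families over a convex domain by a condition that places the derivative of the slope in a multiple of the polar body. Our Proposition 1 is a counterpart for level sets, whose defining functions are known only up to scale. Their work does not give entropy bounds or rates.

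The third line is the geometry of log-concave measures. Bizeul and Klartag (2025) bound the Gaussian width of the polar of an isotropic body. Brazitikos (2026), using arguments of Paouris and Pathak (2026), proves a sharp covering estimate. We use this estimate as a black box. The result of Bizeul and Klartag suffices for all our conclusions up to logarithms; see Remark 2.

We also borrow three classical devices: dyadic approximation (Birman and Solomjak, 1967), test sets built from a net (Yatracos, 1985), and multiscale residual constraints (Davies and Kovac, 2001).

### 1.4 Notation and organization

We identify matrices with vectors in $\mathbb R^D$, where $D=d_1d_2$. Assume $r\le d_1\le d_2$, so that $p=rd_2$ and $p\le D\le p^2$. Assume also $n\ge p\ge2$. The domain $\mathcal X$ is the support of $\mu$. A measure is called log-concave if it has a log-concave probability density. We write $\mu g=\int g\,d\mu$, and $\mu_n$ for the empirical measure of the predictors. Set
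$$\rho=\sqrt{\frac{\log(eD/p)}{p}}\in[p^{-1/2},1],\qquad \beta(q)=\min\Big(\frac13,\ \frac1q-\frac13\Big).$$
The minimax risk is
$$R_q(\mu)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|_{L_q(\mu)},$$
where the supremum is over all laws with $X\sim\mu$, $|Y|\le1$ and $f\in\mathcal F_{\rm sgn}(r)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $q$.

Covering numbers are denoted by $N$. Centers are arbitrary; they can be moved into the covered set by doubling the radius. We say that an object is *described at cost $b$* if an approximation to it is selected from a fixed list of at most $e^b$ candidates. A list may depend on earlier selections, and the costs of successive selections add.

Section 2 represents nested signs by monotone paths. Section 3 gives the entropy and risk bounds, Section 4 treats two contrasting designs, and Section 5 discusses what remains open. Proofs are in Appendix A, and auxiliary results are in Appendix B.

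## 2 Nested sign series on convex domains

We measure the size of the model through its sign series.

**Definition 1 (Sign count).** For a positive integer $H$, let
$$S_Hf=\sum_{j=1}^H\mathbb 1\{f>-1+2j/H\}.$$
Let $\mathcal E_\mu(H,\eta)$ be the logarithm of the $\eta$-covering number of $\{S_Hf:f\in\mathcal F_{\rm sgn}(r)\}$ in $L_1(\mu)$.

The sign count determines $f$ up to one step:
$$0\le \tfrac H2(f+1)-S_Hf\le1.\tag{2}$$
Because level sets are nested, the $L_1$ distance between two sign counts is the sum, over levels, of the measures of the symmetric differences.

Now let $\nu$ be log-concave. Let $K$ be the interior of its support, and let $\|\cdot\|_\nu$ be the $L_2(\nu)$ norm on affine functions. Define the convex set
$$U=\{u\text{ affine}:\ u\ge0\text{ on }K,\ \ \nu u=1\}.$$
In isotropic coordinates, $U=\{1-\langle v,\cdot\rangle:v\in K^\circ\}$, so $U$ is isometric to the polar body $K^\circ$.

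**Definition 2 (Monotone path).** A monotone path is a map $\gamma:[0,1]\to\Phi(2r)$ such that $\|\gamma(0)\|_\nu\le1$ and
$$\gamma(s)-\gamma(t)\in(t-s)U\qquad\text{for all }s<t.$$

**Proposition 1 (Path representation).** Suppose $\phi_1,\dots,\phi_m\in\Phi(r)$ satisfy
$$\nu(\phi_j<0<\phi_{j+1})=0\quad(j<m),\qquad \tfrac15\le\nu(\phi_j>0)\le\tfrac45\quad(j\le m).\tag{3}$$
Then there are a monotone path $\gamma$ and times $0\le\tau_1\le\dots\le\tau_m\le1$ such that each $\gamma(\tau_j)$ is a positive multiple of $\phi_j$ and $\|\gamma(\tau_j)\|_\nu\ge c$.

**Proposition 2 (Entropy of monotone paths).** For $0<\varepsilon\le1$, every monotone path can be described to accuracy $C\varepsilon$ in $\|\cdot\|_\nu$, uniformly on $[0,1]$, at cost
$$Cp\log(2/\varepsilon)+Cp\rho/\varepsilon.$$

Thus any number of central levels fit on one path of bounded length. A general path of this length in $p$ dimensions would cost $p/\varepsilon$. The saving by the factor $\rho$ arises because the velocity is confined to $-U$.

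## 3 From nesting to regression: an entropy approach

### 3.1 Entropy of sign series

**Theorem 3.1 (Entropy under log-concave designs).** Let $\mu$ be log-concave. For all $H\ge1$ and $0<\eta\le1$,
$$\mathcal E_\mu(H,\eta)\lesssim p\log^2(2H/\eta)+Hp\log(1+\rho/\eta).\tag{4}$$
Consequently, for $0<\varepsilon\le1$,
$$\log N(\mathcal F_{\rm sgn}(r),L_1(\mu),\varepsilon)\lesssim p\log^2(2/\varepsilon)+\frac{\sqrt{p\log(eD/p)}}{\varepsilon}.\tag{5}$$

At $\eta=1$, the cost per level in (4) is $p\rho$, which is about $\sqrt p$. The full cost $p$ appears only at accuracies $\eta\le\rho$.

### 3.2 Regression risk bound

We now define the estimator. For $H\in\{1,\dots,n\}$ and $\eta\in\{1/n,2/n,\dots,1\}$, let $\mathcal G_{H,\eta}\subset\mathbb Z^n$ be a smallest $\eta$-net, in $L_1(\mu_n)$, of the vectors $(S_Hf(X_i))_{i\le n}$ with $f\in\mathcal F_{\rm sgn}(r)$. The net is chosen using the predictors only. Set
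$$\lambda_{H,\eta}=2\log|\mathcal G_{H,\eta}|+3\log n .$$
Let $\hat f$ be any member of $\mathcal F_{\rm sgn}(r)$ such that
$$\Big|\sum_{i\in A}\big(Y_i-\hat f(X_i)\big)\Big|\le\sqrt{2|A|\lambda_{H,\eta}}\tag{6}$$
for every $(H,\eta)$ and every set $A=\{i:g_i-g_i'\ge2\}$ with $g,g'\in\mathcal G_{H,\eta}$. If there is no such member, take $\hat f=0$. The definition involves neither $\mu$ nor $q$.

**Theorem 3.2 (Regression function estimation).** Let $\mu$ be any design. Suppose that, for some $W\ge1$ and $0<\theta\le1$,
$$\mathcal E_\mu(H,\eta)\lesssim p\log^2n+HW\log(1+\theta/\eta)\qquad\text{for all }H\le n,\ \ 1/n\le\eta\le1.\tag{7}$$
Then, with probability at least $1-3/n$, the constraints (6) are feasible and every solution satisfies
$$\|\hat f-f\|_{L_q(\mu)}\lesssim\Big(\frac{p\log^3n}{n}\Big)^{\min(\frac12,\frac1q)}+\Big(\frac Wn\Big)^{1/3}\theta^{\beta(q)}\tag{8}$$
for all $q\in[1,3)\setminus\{3/2\}$. At $q=3/2$, the second term is multiplied by $\log^{2/3}(e/\theta)$. For every log-concave design, (7) holds with $(W,\theta)=(p,\rho)$.

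Since $|\hat f-f|\le2$, the bound also holds in expectation. For log-concave designs and $q=1$, it reads
$$\|\hat f-f\|_{L_1(\mu)}\lesssim\underbrace{\sqrt{\frac{p\log^3n}{n}}}_{\text{locating the levels}}+\underbrace{\frac{(p\log(eD/p))^{1/6}}{n^{1/3}}}_{\text{following their rotation}}.$$

The upper bounds use only that $\Phi(r)$ is a symmetric cone, is closed under adding constants, and has pairwise sums of pseudo-dimension $O(p)$. They therefore also cover the two-way sparse family $\Phi(r,s_1,s_2)$ of Lee et al., with $p=\min\{D,(s_1+s_2)(r+\log d_2)\}$.

### 3.3 Minimax lower bound

**Theorem 3.3 (Lower bound on every convex body).** Suppose the first $r$ rows of $X$ are jointly uniform on a convex body in $\mathbb R^p$. Then, for $1\le q<3$,
$$R_q(\mu)\gtrsim\Big(\frac pn\Big)^{\min(\frac12,\frac1q)}+\Big(\frac pn\Big)^{1/3}p^{-\beta(q)/2}.$$
Moreover, $\log N(\mathcal F_{\rm sgn}(r),L_1(\mu),\varepsilon)\gtrsim\sqrt p/\varepsilon$ for $\varepsilon\le c/\sqrt p$.

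For independent uniform entries, Theorems 3.2 and 3.3 agree up to logarithms at every rank and every $n\ge p$. At full rank we have $p=D$ and $\rho=D^{-1/2}$, which gives the following exact orders.

**Corollary 1 (Shape-free rates).** Let $r=d_1$, and let $\mu$ be uniform on any convex body in $\mathbb R^D$.

(a) If $\varepsilon\le1/2$ and $\varepsilon\log^2(2/\varepsilon)\le c/\sqrt D$, then
$$\log N(\mathcal F_{\rm sgn}(r),L_1(\mu),\varepsilon)\asymp\sqrt D/\varepsilon.$$

(b) If $n\ge D^2\log^9n$, then
$$R_q(\mu)\asymp\begin{cases}D^{1/6}\,n^{-1/3},&1\le q<3/2,\\ D^{(q-1)/(2q)}\,n^{-1/3},&3/2<q<3.\end{cases}$$

Different functions are hardest on the two sides of $q=3/2$. Below it, they rise gradually and produce small errors over a large region. Above it, they are steep staircases and produce larger errors on a region of mass about $D^{-1/2}$.

**Remark 1 (Relation to the slicing theorem).** Our construction also shows that the full-rank entropy on a body $K$ satisfies
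$$\limsup_{\varepsilon\to0}\ \varepsilon\log N(\varepsilon)\gtrsim L_K\sqrt D,$$
where $L_K$ is the isotropic constant of $K$; see Appendix A.4. Hence Corollary 1(a) implies $L_K\le C$, which is the slicing theorem of Klartag and Lehec (2025). This is not a new proof of that theorem. It shows that a substantial geometric input is unavoidable here.

## 4 Two contrasting designs

### 4.1 Gaussian predictors

On the whole space, the model reduces to a monotone single index model. The estimator adapts to this smaller family.

**Theorem 4.1 (Gaussian entries).** If $X$ has independent standard normal entries, then (7) holds with $W=\theta=1$. Moreover, for $1\le q<3$,
$$R_q(\mu)\gtrsim(p/n)^{\min(1/2,1/q)}+n^{-1/3}.$$

### 4.2 Binary predictors

Binary matrices arise as networks, as in the connectivity study of Lee et al. Hyperplanes can now cross between the points of the domain, and the saving from nesting disappears.

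**Theorem 4.2 (Binary entries).** For every design, (7) holds with $(W,\theta)=(p\log n,1)$, so that $R_q(\mu)\lesssim(p/n)^{1/3}\log n$ for $1\le q<3$. If $X$ has independent uniform $\pm1$ entries, $p\ge C$ and $n\le2^p$, then $R_q(\mu)\gtrsim(p/n)^{1/3}$.

Thus the cube and its set of vertices have polynomially different minimax rates.

## 5 Discussion

On a convex body, nesting reduces the cost of a level from $p$ to about $\sqrt p$, and the minimax rates reflect this exactly. Our estimator is defined by exhaustive search. We do not know whether an efficient method attains these rates, and we prove no lower bound specific to the estimator of Lee et al. Logarithmic gaps remain in the parametric term, at $q=3/2$, and through the factor $\log(eD/p)$ at low rank. At low rank, the lower bound also requires the design condition of Theorem 3.3.

## References

- Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* 25.
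- Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Bourgain, J. and Milman, V. (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88.
- Brazitikos, S. (2026). A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.
- Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- Gao, F. and Wellner, J. (2017). Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.* 46.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
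- Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.
- Kereta, Ž., Klock, T. and Naumova, V. (2019). Nonlinear generalization of the monotone single index model. arXiv:1902.09024.
- Kim, A. and Samworth, R. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.
- Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
- Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.
- Lee, C. and Wang, M. (2021). Beyond the signs: nonparametric tensor completion via sign series. arXiv:2102.00384.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
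- Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Wu, Y. and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.
- Yang, Y. and Tokdar, S. (2017). Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.* 112.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Proofs

Facts (F1)–(F5) and Lemmas 4–7 are stated in Appendix B.

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By (3), each $\phi_j$ takes both signs on $K$. The open set $K\cap\{\phi_j<0<\phi_{j+1}\}$ is $\nu$-null, hence empty. Applying Lemma 4 successively, we rescale the functions by positive constants so that
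$$\phi_1\ge\dots\ge\phi_m\ \text{ on }K,\qquad\|\phi_1\|_\nu+\|\phi_m\|_\nu=1.$$
The times $\tau_j=\nu(\phi_1-\phi_j)$ are nondecreasing and lie in $[0,1]$. If $\tau_j=\tau_{j+1}$, then $\phi_j=\phi_{j+1}$.

Set $\gamma(\tau_j)=\phi_j$, interpolate linearly, and put $\gamma(t)=\phi_m-(t-\tau_m)$ for $t\ge\tau_m$. The values of $\gamma$ lie in $\Phi(2r)$, and $-\gamma'\in U$ on each linear piece. Since $U$ is convex, $\gamma$ is a monotone path.

Lemma 5(b) and (3) give $\nu(\phi_m>c\|\phi_m\|_\nu)\ge1/10$ and $\nu(\phi_1<-c\|\phi_1\|_\nu)\ge1/10$. Therefore
$$\|\phi_j\|_\nu\ge\nu|\phi_j|\ge\nu[(\phi_m)_+]+\nu[(\phi_1)_-]\ge c/10.\qquad\square$$

**Proof of Proposition 2.** Let $M=\lceil\rho/\varepsilon\rceil$. We construct an approximation $\tilde\gamma$ on successively finer grids.

*Coarse grid.* By Lemma 5(c), $\gamma(0)$ can be described to accuracy $\varepsilon$ at cost $Cp\log(2/\varepsilon)$. Suppose $\tilde\gamma(i/M)$ is within $\varepsilon$ of $\gamma(i/M)$, and write
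$$\gamma((i+1)/M)=\gamma(i/M)-u/M,\qquad u\in U.$$
By Lemma 6, $u$ can be described to accuracy $\rho$ at cost $Cp$. This places $\gamma((i+1)/M)$ in a known ball of radius $2\varepsilon$. The point also belongs to $\Phi(2r)$, so Lemma 5(c) restores the accuracy $\varepsilon$ at a further cost $Cp$. Errors therefore do not accumulate, and the $M$ steps cost $CpM$.

*Finer grids.* Let $w_s=2^{-s}/M$ for $s\ge1$. For each of the $2^{s-1}M$ odd multiples $t$ of $w_s$ in $[0,1]$, write $\gamma(t)=\gamma(t-w_s)-w_su$ with $u\in U$. The point $t-w_s$ lies on the previous grid. Describe $u$ by some $\tilde u$ to accuracy $2^{3s/4}\rho$, and set
$$\tilde\gamma(t)=\tilde\gamma(t-w_s)-w_s\tilde u.$$
Stage $s$ increases the maximal error by at most $2^{-s/4}\varepsilon$. By Lemma 6, it costs at most
$$2^{s}M\cdot Cp\,2^{-9s/8}=CpM\,2^{-s/8}.$$
Both quantities are summable in $s$.

Stop when $w_s\le\varepsilon$, and extend $\tilde\gamma$ as a step function. Since $U$ is bounded by Lemma 5(b), $\gamma$ is $C$-Lipschitz, and the uniform error is at most $C\varepsilon$. Finally, $pM\le p+p\rho/\varepsilon$. $\square$

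### A.2 Proof of Theorem 3.1

We first treat central levels, and then reduce the remaining levels to that case.

**Lemma 1 (Central levels).** Let $\nu$ be log-concave and $0<\eta\le1$. Any sequence satisfying (3) can be described by sets $\tilde A_j$ with
$$\sum_{j=1}^m\nu(\{\phi_j>0\}\,\Delta\,\tilde A_j)\le C\eta,$$
at cost $Cp\log(2m/\eta)+Cmp\log(1+\rho/\eta)$.

*Proof.* Take $\gamma$ and $\tau_j$ from Proposition 1, and rescale so that $\phi_j=\gamma(\tau_j)$. Put $\varepsilon=\max(\eta,\rho)/m$. Proposition 2 describes $\gamma$ to accuracy $C\varepsilon$ at cost
$$Cp\log(2m/\eta)+Cmp\min(1,\rho/\eta).$$
Round the times down to multiples of $\varepsilon$. They remain nondecreasing, so recording them costs at most
$$\log\binom{m+\lfloor1/\varepsilon\rfloor}{m}\le\frac{2m}{\max(\eta,\rho)}\le2mp\min(1,\rho/\eta),$$
where we used $p\rho\ge1$. Each $\phi_j$ is now known to accuracy $C\varepsilon$.

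If $\eta<\rho$, use Lemma 5(c) to improve each of these approximations to accuracy $C\eta/m$. This costs $Cmp\log(2\rho/\eta)$ in total. In both cases we obtain $\tilde\phi_j$ with $\|\phi_j-\tilde\phi_j\|_\nu\le C\eta/m$, within the stated cost. Since $\|\phi_j\|_\nu\ge c$, Lemma 5(a) shows that $\tilde A_j=\{\tilde\phi_j>0\}$ has the required accuracy. $\square$

**Proof of Theorem 3.1.** Let $A_j=\{\phi_j>0\}$, $j\le H$, be the decreasing level sets that define $S_Hf$. Put $\delta=\eta/(4H)$. Replace the sets of measure at most $\delta$ by the empty set, and those of measure at least $1-\delta$ by $\mathcal X$. The total error is at most $\eta$.

Group the remaining indices with $\mu(A_j)\le1/2$ according to the integer $k\ge1$ for which
$$2^{-k-1}<\mu(A_j)\le2^{-k}.$$
Group the other remaining indices in the same way, using $\mu(A_j^c)$. There are $O(\log(1/\delta))$ groups, each an interval of indices. Recording them costs $C\log^2(1/\delta)$.

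Consider a nonempty group of the first kind, with parameter $k$ and $m$ members. Note that $\delta<2^{-k}$. Let $\{\phi>0\}$ be its largest set, and choose $t>0$ with $\mu(\phi+t>0)=\frac32\,2^{-k}$. By (F1), at cost $Cp\log(1/\delta)$ we can select a halfspace $S$ with
$$\mu(S\,\Delta\,\{\phi+t>0\})\le\delta/8.$$
For every $j$ in the group, this gives
$$\mu(A_j\setminus S)\le\frac\delta8,\qquad \frac38\le2^k\mu(A_j\cap S)\le1,\qquad\frac{11}8\le2^k\mu(S)\le\frac{13}8.$$
The measure $\nu=\mu(\cdot\mid S)$ is log-concave and is determined by the selection of $S$. Moreover, $3/13\le\nu(A_j)\le8/11$, so (3) holds. Lemma 1 supplies sets $\tilde A_j$ with
$$\sum_{j\text{ in the group}}\mu\big(A_j\,\Delta\,(\tilde A_j\cap S)\big)\le m\delta+C2^{-k}\eta.$$
For a group of the second kind, apply the same argument to the functions $-\phi_j$ in reverse order, and take complements. The bounding hyperplanes are $\mu$-null.

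Summing over the groups gives total error $C\eta$ and the cost in (4). Replacing $\eta$ by $\eta/C$ proves (4). For (5), take $\eta=1$ and $H=\lceil4/\varepsilon\rceil$, and use (2). $\square$

### A.3 Proof of Theorem 3.2

Condition on the predictors. By Hoeffding's inequality, the true $f$ violates a given constraint in (6) with probability at most $2e^{-\lambda_{H,\eta}}$. A union bound shows that $f$ is feasible with probability at least $1-2/n$. We work on the intersection of this event with the event in (F2), and write $\Delta=\hat f-f$.

*Step 1: one resolution.* Fix $(H,\eta)$ in the grid. Let $g,g'\in\mathcal G_{H,\eta}$ approximate $S_H\hat f$ and $S_Hf$, respectively. The vector
$$z=|S_H\hat f-g|+|S_Hf-g'|$$
is integer valued and satisfies $\mu_nz\le2\eta$. By (2),
$$\big|\tfrac H2\Delta-(g-g')\big|\le1+z.$$
On $A=\{g-g'\ge2\}$ we therefore have $\frac H2\Delta\ge1-z$. Both $f$ and $\hat f$ satisfy (6), so
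$$\mu_n(A)-2\eta\le\tfrac H2\,\mu_n(\Delta\mathbb 1_A)\le H\sqrt{2\mu_n(A)\lambda_{H,\eta}/n}.$$
It follows that $\mu_n(A)\le4\eta+2H^2\lambda_{H,\eta}/n$. At sample points outside $A$ with $z=0$, we have $\Delta\le4/H$. Also $\mu_n(z\ne0)\le2\eta$. Exchanging the roles of $f$ and $\hat f$, we obtain
$$\mu_n(|\Delta|>4/H)\le12\eta+4H^2\lambda_{H,\eta}/n.\tag{9}$$

*Step 2: the distribution of the error.* We claim that, for all $0<h\le2$ and $\eta>0$,
$$\mu_n(|\Delta|>h)\lesssim\frac{p\log^2n}{nh^2}+\eta+\frac W{nh^3}\log(1+\theta/\eta).\tag{10}$$
This is trivial if $h<4/n$ or $\eta>1$. The case $\eta<1/n$ follows from the case $\eta=1/n$. Otherwise, set $H=\lceil4/h\rceil\le n$.

Take a $2\eta$-net in $L_1(\mu)$ that consists of sign counts and has log-cardinality at most $\mathcal E_\mu(H,\eta)$. Apply (F2) at each level. The same set is then an $\eta'$-net in $L_1(\mu_n)$, where $\eta'$ is $4\eta+2H\zeta$ rounded up to a multiple of $1/n$. If $\eta'>1$, then (10) is again trivial. If not, apply (9) at $(H,\eta')$ and use (7). This proves (10).

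*Step 3: integration.* Let $h_*=(W/(n\theta))^{1/3}$ and $h_0=\theta^{2/3}h_*$. In (10), take $\eta=\theta(h_*/h)^{3/2}$ for $h\le h_*$, and $\eta=\theta(h_*/h)^3$ for $h>h_*$. This gives
$$\mu_n(|\Delta|>h)\lesssim\min\Big(1,\frac{p\log^2n}{nh^2}\Big)+\begin{cases}1,&h\le h_0,\\(h_0/h)^{3/2},&h_0<h\le h_*,\\ \theta(h_*/h)^3\log(eh/h_*),&h>h_*.\end{cases}$$
Integrate against $qh^{q-1}\,dh$ over $(0,2]$. The first term contributes at most $C(p\log^3n/n)^{\min(q/2,1)}$. The second contributes at most a constant times
$$h_0^q\quad(q<\tfrac32),\qquad h_0^{3/2}\log(e/\theta)\quad(q=\tfrac32),\qquad\theta h_*^q\quad(\tfrac32<q<3).$$
These bounds prove the theorem with $\mu_n$ in place of $\mu$.

*Step 4: passage to $\mu$.* For $t\ge0$,
$$(\Delta-t)_+=\int_{-1}^1\mathbb 1\{\hat f>\pi+t,\ f\le\pi\}\,d\pi.$$
Applying (F2) to this identity and to its counterpart for $-\Delta$ yields
$$\mu[(|\Delta|-t)_+]\le2\mu_n[(|\Delta|-t)_+]+4\zeta.$$
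For $q=1$, take $t=0$. For $q>1$, use
$$|\Delta|^q=q(q-1)\int_0^2t^{q-2}(|\Delta|-t)_+\,dt.$$
In both cases $\mu|\Delta|^q\le2\mu_n|\Delta|^q+C\zeta$. We may assume $p\log^3n\le n$, since (8) is otherwise trivial. The term $C\zeta$ is then absorbed in the parametric term.

The final assertion of the theorem follows from (4). $\square$

### A.4 Proofs of Theorem 3.3 and Remark 1

Let $x\in\mathbb R^p$ consist of the first $r$ rows of $X$, written in isotropic coordinates. Every affine function of $x$ belongs to $\Phi(r)$. In this subsection, $K$ is the support of $x$, $B^k$ is the $k$-dimensional unit ball, and $P$ is the orthogonal projection onto $e_1^\perp$.

The first lemma shows that every convex body allows exponentially many tilts.

**Lemma 2 (Admissible tilts).** Suppose $x$ is uniform on $K$. There are a universal $\kappa>0$ and a $\kappa$-separated subset $\mathcal V$ of the unit ball of $e_1^\perp$ such that $|\mathcal V|\ge16^p$ and $|\langle v,x\rangle|\le\sqrt p$ for all $v\in\mathcal V$ and $x\in K$.

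*Proof.* By Markov's inequality, $K_0=K\cap\sqrt{2p}\,B^p$ has at least half the volume of $K$. Take a maximal family of disjoint translates $x_i+K_0$ with $x_i\in K$. They lie in $2K$, so there are at most $2^{p+1}$ of them. By maximality, the balls of radius $3\sqrt p$ about the $x_i$ cover $K$.

Hence the symmetric body $Q=P(K-K+\sqrt p\,B^p)$ is covered by $4^{p+1}$ balls of radius $7\sqrt p$. Its volume is at most $(C\sqrt p)^{p-1}|B^{p-1}|$. Taking the polar within $e_1^\perp$, (F4) gives
$$|\sqrt p\,Q^\circ|\ge c^{p-1}|B^{p-1}|.$$
A maximal $\kappa$-separated subset of $\sqrt p\,Q^\circ$ has at least $(c/\kappa)^{p-1}$ points, which is at least $16^p$ for $\kappa=c/256$. The other two properties hold because $Q$ contains $\sqrt p\,B^{p-1}$ and $\pm PK$. $\square$

**Lemma 3 (Tilted ramps).** Let $x$ be isotropic and log-concave, and put $c_0=1/27$. Let $\mathcal V$ be a $\kappa$-separated subset of the unit ball of $e_1^\perp$ with $|\mathcal V|\ge16^p$, and let
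$$R=\sup_{v\in\mathcal V,\,x\in K}|\langle v,x\rangle|.$$
Suppose $0<\xi\le\omega\le c_0$ and $0<a\le1/(2H)$. Suppose also that $H=1$ or $\omega+2\xi R\le c_0/H$. Then $\mathcal F_{\rm sgn}(r)$ contains $2^{pH}$ functions with values in $[0,1/2]$, any two of which satisfy
$$\|f-f'\|_2^2\le\frac{CHa^2\xi^2}{\omega},\qquad\|f-f'\|_q\ge c\kappa\,\frac{a\xi}{\omega}\,(H\omega)^{1/q}.$$

*Proof.* Let $\sigma(u)=\min(1,\max(0,u))$ and $t_k=(k-1)c_0/H$. For $(v_1,\dots,v_H)\in\mathcal V^H$, define
$$s_{k,v}(x)=\sigma\Big(\frac{x_1+\xi\langle v,x\rangle-t_k}{\omega}\Big),\qquad f=a\sum_{k=1}^Hs_{k,v_k}.$$
By the spacing condition, if $x\in K$ and $s_{k,v}(x)>0$, then $s_{l,v'}(x)=1$ for all $l<k$ and all $v'\in\mathcal V$. This has two consequences. First, for $0\le u<1$,
$$\{f>a(k-1+u)\}=\{x\in K:\ x_1+\xi\langle v_k,x\rangle-t_k>u\omega\},$$
so $f\in\mathcal F_{\rm sgn}(r)$. Second, differences $s_{k,v}-s_{k,v'}$ with distinct indices $k$ are never nonzero at the same point of $K$.

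Fix $v\ne v'$, and let $y$ be the projection of $x$ onto their span. The vector $(x_1,y)$ is isotropic and log-concave in dimension at most three. For fixed $y$, the function $|s_{k,v}-s_{k,v'}|$ of $x_1$ has integral $\xi|\langle v-v',y\rangle|$ and is bounded by $\xi|\langle v-v',y\rangle|/\omega$. The upper bound in (F3) therefore gives
$$\|s_{k,v}-s_{k,v'}\|_2^2\le C\xi^2/\omega.$$

If $|y|\le c_0$ and $x_1-t_k\in[\omega/4,3\omega/4]$, then neither ramp is truncated, and the difference equals $\xi|\langle v-v',y\rangle|/\omega$. This exceeds $c\kappa\xi/\omega$ on a fixed fraction of that region. The lower bound in (F3) gives
$$\mu\big(|s_{k,v}-s_{k,v'}|\ge c\kappa\xi/\omega\big)\ge c\omega.$$

Finally, a Hamming ball of radius $H/2$ in $\mathcal V^H$ has at most $2^H|\mathcal V|^{H/2}$ points. A greedy choice yields at least $(\sqrt{|\mathcal V|}/2)^H\ge2^{pH}$ sequences at pairwise Hamming distance at least $H/2$. Summing the two estimates over $k$ finishes the proof. $\square$

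**Proof of Theorem 3.3.** Take $\mathcal V$ from Lemma 2, so that $R\le\sqrt p$. Let $b=c_0/3$, and let $a_0$ be a small universal constant. We apply Lemma 3 with four sets of parameters.

| Case | $H$ | $\omega$ | $\xi$ | $a$ | Order of $L_q$ separation |
|---|---|---|---|---|---|
| 1 | $1$ | $b$ | $b$ | $a_0\sqrt{p/n}$ | $(p/n)^{1/2}$ |
| 2 | $1$ | $bp/n$ | $bp/n$ | $a_0$ | $(p/n)^{1/q}$ |
| 3 | $\lceil(n/p^2)^{1/3}\rceil$ | $b/H$ | $b/(H\sqrt p)$ | $a_0/H$ | $H^{-1}p^{-1/2}$ |
| 4 | $\lceil(n/p^{3/2})^{1/3}\rceil$ | $b/(H\sqrt p)$ | $b/(H\sqrt p)$ | $a_0/H$ | $H^{-1}p^{-1/(2q)}$ |

In each case the hypotheses of Lemma 3 hold, and $na^2\xi^2/\omega\le a_0^2p$. For small $a_0$, Lemma 7 shows that $R_q(\mu)$ is at least a constant times the last column.

Case 3 gives $p^{1/6}n^{-1/3}$ when $n\ge p^2$. For $n<p^2$, this quantity is dominated by Case 1. Case 4 gives $p^{(q-1)/(2q)}n^{-1/3}$ when $n\ge p^{3/2}$. For $n<p^{3/2}$ and $q<3$, this quantity is dominated by Case 2. Together, the four cases prove the risk bound.

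For the entropy bound, use the parameters of Case 3 with $H=\lfloor c'/(\varepsilon\sqrt p)\rfloor$, where $c'$ is small enough that the $L_1$ separation exceeds $2\varepsilon$. $\square$

**Proof of Remark 1.** Here $p=D$ and $L_K=|K|^{-1/p}\ge c$. An isotropic body contains $B^p$ (Kannan, Lovász and Simonovits, 1995). Put $Q=P(K-K)$. Steiner symmetrization along $e_1$ and the Rogers–Shephard inequality give
$$\frac4p|Q|\le|K-K|\le4^p|K|.$$
By (F4), $|Q^\circ|\ge(cL_K/\sqrt p)^{p-1}|B^{p-1}|$. Thus $Q^\circ$ contains a set $\mathcal V$ as in Lemma 3, with $R\le1$ and $\kappa\asymp L_K/\sqrt p$.

Taking $\xi=\omega=b/H$ and $a=a_0/H$ gives $2^{pH}$ functions with $L_1$ separation at least $cL_K/(H\sqrt p)$. Let $H\to\infty$. $\square$

### A.5 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** A nonnegative affine function on $\mathbb R^D$ is constant. By Lemma 4, the level sets of $f$ therefore have the form $\{\phi>b_j\}$ for a single $\phi\in\Phi(r)$ with $\mu\phi=0$ and $\|\phi\|_\mu=1$. The thresholds $b_j\in[-\infty,\infty]$ are nondecreasing.

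Describe $\phi$ to accuracy $\eta/H$ by a function $\tilde\phi$ of the same kind, at cost $Cp\log(2H/\eta)$. By Lemma 5(a), each level set changes by at most $C\eta/H$ in measure. Next, round the thresholds to the $\lceil H/\eta\rceil$-quantiles of $\tilde\phi$. This adds error at most $\eta/H$ per level and costs
$$\log\binom{H+\lceil H/\eta\rceil}{H}\lesssim H\log(1+1/\eta).$$
Hence (7) holds with $W=\theta=1$.

For the lower bound, Cases 1 and 2 above have $H=1$ and need no bound on $R$. They apply with any sufficiently fine constant-scale packing of the unit ball of $e_1^\perp$. The term $n^{-1/3}$ is the classical $L_1$ lower bound for isotonic regression on a single entry. $\square$

**Proof of Theorem 4.2.** For any design, (F1) describes each level set to accuracy $\eta/H$ at cost $Cp\log(2H/\eta)$. This gives (7) with $(W,\theta)=(p\log n,1)$.

For the lower bound, let $H=2^s$ be the smallest power of two that is at least $(n/p)^{1/3}$. Then $s\le p/2$. Split the entries of the first $r$ rows into $z\in\{\pm1\}^s$ and $y\in\{\pm1\}^m$, where $m=p-s$. Let $k(z)\in\{0,\dots,H-1\}$ be the integer whose binary digits are $(1+z_i)/2$. It is an affine function of $z$.

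By the Gilbert–Varshamov bound, there is a set $\mathcal V\subset\{\pm1\}^m$ of size at least $e^{m/8}$ with $|v-v'|^2\ge m$ for distinct members. For $v_0,\dots,v_{H-1}\in\mathcal V$, define
$$g_v(y)=\sigma\Big(\frac12+\frac{\langle v,y\rangle}{8\sqrt m}\Big),\qquad f=\frac{a_0}H\big(k(z)+g_{v_{k(z)}}(y)\big).$$
For $0\le u<1$ and sufficiently large $M$,
$$\Big\{f>\frac{a_0}H(k+u)\Big\}=\Big\{M(k(z)-k)+\frac12+\frac{\langle v_k,y\rangle}{8\sqrt m}>u\Big\}.$$
Thus $f\in\mathcal F_{\rm sgn}(r)$.

For $v\ne v'$, the Paley–Zygmund inequality gives $|\langle v-v',y\rangle|\ge\sqrt m/2$ with probability at least $3/16$. By Chebyshev's inequality, each of $g_v,g_{v'}$ is truncated with probability at most $1/16$. Hence $\|g_v-g_{v'}\|_1\ge1/256$.

The greedy choice in Lemma 3 now gives $e^{cpH}$ functions with $L_1$ separation at least $ca_0/H$. Any two of them satisfy
$$n\|f-f'\|_2^2\le na_0^2/H^2\le a_0^2pH.$$
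For small $a_0$, Lemma 7 yields $R_q(\mu)\gtrsim1/H\asymp(p/n)^{1/3}$. $\square$

## Appendix B. Auxiliary lemmas

We use the following known results.

**(F1)** The class $\Phi(2r)$ has pseudo-dimension $O(p)$, because it is parametrized by quadratic polynomials in at most $4p+1$ variables (Warren, 1968). A $[0,1]$-valued class of pseudo-dimension $v$ has $\delta$-packing number at most $e(v+1)(2e/\delta)^v$ in $L_1$ of any probability measure (Haussler, 1995).

**(F2)** Let $\zeta=Cp\log n/n$. With probability at least $1-1/n$, every set $A=\{\phi>0\}\setminus\{\psi>0\}$ with $\phi,\psi\in\Phi(r)$ satisfies
$$\mu_n(A)\le2\mu(A)+\zeta,\qquad\mu(A)\le2\mu_n(A)+\zeta.$$
This follows from (F1) and the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F3)** An isotropic log-concave density in dimension at most three is at most $Ce^{-c|z|}$ everywhere (Kim and Samworth, 2016), and at least $c$ on $\{|z|\le1/9\}$ (Lovász and Vempala, 2007).

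**(F4)** Every symmetric convex body $Q\subset\mathbb R^k$ satisfies $|Q|\,|Q^\circ|\ge c^k|B^k|^2$ (Bourgain and Milman, 1987).

**(F5)** Let $Z$ be isotropic and log-concave in $\mathbb R^D$. Let $A$ be a convex body, and put $J=\mathbb E\sup_{v\in A}\langle v,Z\rangle$. Then the Euclidean covering numbers of $A$ satisfy
$$\log N(A,s)\le C\frac{J^2}{s^2}\log\Big(e+\frac{Ds^2}{J^2}\Big)\qquad\text{for }s\ge J/\sqrt D$$
(Brazitikos, 2026, Theorem 6.1).

The next statement is a form of Farkas' lemma.

**Lemma 4 (Ordering by rescaling).** Let $K$ be convex, and let $\phi,\psi$ be affine functions that each take both signs on $K$. If no point of $K$ satisfies $\phi<0<\psi$, then $\lambda\psi\le\phi$ on $K$ for some $\lambda>0$.

*Proof.* The convex set $\{(\phi(x),\psi(x)):x\in K\}$ misses the open quadrant $\{(a,b):a<0<b\}$. Separating the two gives $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_1\phi\ge\lambda_2\psi$ on $K$. Neither coefficient can vanish, since both functions take both signs. $\square$

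**Lemma 5 (Affine functions under log-concave measures).** Let $\nu$ be log-concave, and let $\phi\ne0$ and $\psi$ be affine.

(a) $\nu(\{\phi>0\}\,\Delta\,\{\psi>0\})\le C\|\phi-\psi\|_\nu/\|\phi\|_\nu$.

(b) $\nu(|\phi|\le t\|\phi\|_\nu)\le Ct$ for $t>0$. In particular, $\|\phi\|_\nu\le C\nu|\phi|$, and $\|u\|_\nu\le C$ for all $u\in U$.

(c) For $0<\varepsilon\le R$, the set $\{\phi'\in\Phi(2r):\|\phi'-\psi\|_\nu\le R\}$ is covered by $(2R/\varepsilon)^{Cp}$ balls of radius $\varepsilon$.

*Proof.* (a) Write $\phi=\langle a,(1,Z)\rangle$ and $\psi=\langle a',(1,Z)\rangle$, where $Z$ is a two-dimensional isotropic log-concave vector. Then $|a|=\|\phi\|_\nu$ and $|a-a'|=\|\phi-\psi\|_\nu$. By (F3), the direction of $(1,Z)$ has a density on the sphere bounded by
$$C\sup_z(1+|z|^2)^{3/2}e^{-c|z|}\le C'.$$
The signs differ on two lunes whose total area is at most $C|a-a'|/|a|$.

(b) Apply (a) with $\psi=\phi\pm2t\|\phi\|_\nu$.

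(c) Take an $\varepsilon$-separated subset. Map each member $\phi'$ to $(\phi'-\psi)/R$, truncated to $[-3,3]$. These operations do not increase the pseudo-dimension. By Chebyshev's inequality, each truncation affects mass at most $1/9$. By (b), any two untruncated images differ by more than $c\varepsilon/R$ on mass at least $1/2$. The truncated images are therefore $c\varepsilon/(4R)$-separated in $L_1(\nu)$. Now apply (F1). $\square$

**Lemma 6 (Entropy of velocities).** For every log-concave $\nu$ on $\mathbb R^D$ and every $t\ge1$,
$$\log N(U,\|\cdot\|_\nu,t\rho)\le Cp\,t^{-3/2}.$$

*Proof.* Pass to isotropic coordinates, and apply (F5) with $A=K^\circ$. Since $Z\in K$ almost surely, $J\le1$. If $K^\circ$ has empty interior, use $(1-\delta)K^\circ+\delta D^{-1/2}B^D$, which also has $J\le1$, and let $\delta\to0$. The bound in (F5) increases with $J$, and $t\rho\ge D^{-1/2}$. Thus
$$\log N(U,\|\cdot\|_\nu,t\rho)\lesssim\frac{p\,\log\big(e+t^2(D/p)\log(eD/p)\big)}{t^2\log(eD/p)}\lesssim\frac{p(1+\log t)}{t^2}\lesssim p\,t^{-3/2}.\qquad\square$$

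**Remark 2 (A weaker geometric input).** Theorem 1.5 of Bizeul and Klartag (2025) bounds the Gaussian width of $K^\circ$ by $C\log(2D)$. Sudakov's inequality then gives Lemma 6 with $\rho=\min(1,\log(2D)/\sqrt p)$. The upper-bound proofs use only Lemma 6 and the inequalities $1/p\le\rho\le1$. Hence all the polynomial rates in this paper hold without (F5).

**Lemma 7 (Fano's inequality).** Suppose $\mathcal F_{\rm sgn}(r)$ contains $M\ge4$ functions bounded by $1/2$, any two of which satisfy
$$\|f-f'\|_q\ge s,\qquad n\|f-f'\|_2^2\le\tfrac3{16}\log M.$$
Then $R_q(\mu)\ge s/8$.

*Proof.* Let $Y\in\{\pm1\}$ have conditional mean $f(X)$. The Kullback–Leibler divergence between any two of the resulting sample laws is at most $\frac43n\|f-f'\|_2^2\le\frac14\log M$. By Fano's inequality, every test has worst-case error probability at least $1/4$. When the nearest-function test errs, the estimation loss is at least $s/2$. $\square$
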